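# Complex Dirac eigenvalues in the matrix model of three-dimensional QCD with pion sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pion source makes the quark determinant of a non-Hermitian Dirac operator depend on its eigenvectors, so that the complex eigenvalues no longer form a Coulomb gas. We compute all their correlation functions in the Gaussian matrix model of three-dimensional QCD, for $N_f$ quarks, $N_f$ conjugate quarks and any flavor mass matrix with non-zero partition function. The answer is a product of commuting differential operators acting on a partition function with additional flavors. For degenerate quark masses and arbitrary real sources, the spectrum is a mixture of determinantal processes labelled by Young diagrams. At fixed $N_f$ we prove the microscopic limits of weak and strong non-Hermiticity whenever the limiting partition function is non-zero, as it is for real masses and sources. In the degenerate case all kernels and mixing weights are explicit. For $N_f=1$ at strong non-Hermiticity, the source fills the hole in the density and creates positive correlations with algebraic decay.

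## 1 Introduction

Random matrix models describe the small eigenvalues of the QCD Dirac operator, also when a chemical potential moves them into the complex plane. In three dimensions and at zero chemical potential the model is a Hermitian matrix $H$, weighted by $\det(H^2+m_f^2)$ for each pair of flavors [1, 2]. Akemann [3] replaced $H$ by a complex matrix $J$ from the ensemble of Fyodorov, Khoruzhenko and Sommers [4], and chose the weight $|\det(J-im_f)|^2$. This factor can be absorbed into the Vandermonde determinant. Each mass then acts as one more eigenvalue, and a master formula gives all correlation functions.

That choice fixes a direction in flavor space. The positive weights
$$\det\big[(J-im_f)^\dagger(J-im_f)+j_f^2\big]\tag{1.1}$$
with equal $m_f^2+j_f^2$ all agree when $J$ is Hermitian, but they differ otherwise. We ask what the complex spectrum is in the other directions, and more generally for an arbitrary mass matrix. The parameter $j_f$ is the pion source, which lattice simulations at isospin chemical potential keep non-zero [5]. The difficulty is that for $j_f\neq0$ the weight (1.1) is not a function of the eigenvalues of $J$.

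The later solutions for complex Dirac spectra [6, 7] treat products of characteristic polynomials, that is, $j_f=0$. With sources, attention has gone to the singular values [8]. Kanazawa and Kieburg [9] determined these for the present model at $m_f=0$. If in addition the non-Hermiticity is maximal, the model is bi-unitarily invariant, and an integral representation of the joint eigenvalue density follows from Kieburg and Kösters [10]. To our knowledge the microscopic correlations of the complex eigenvalues with sources have not been found in either limit.

We integrate out the triangular part of the Schur decomposition column by column. This idea comes from the work of Chalker and Mehlig on eigenvector overlaps [11], and Crawford and Rosenthal [12] developed it into a transfer matrix method. For quark determinants each column turns out to contribute a differential operator in the sources. It is the operator in the generalized Capelli identity of Mukhin, Tarasov and Varchenko [13]. This gives a master formula for every mass matrix. For degenerate masses we diagonalize the operator and obtain one determinantal process for each Young diagram. The empty diagram gives the process of [3]. For $N_f=1$, the one-box diagram gives the weight studied for overlaps in the Ginibre ensemble by Akemann, Tribe, Tsareas and Zaboronski [14].

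Section 2 contains the results at finite $N$. Sections 3 and 4 treat weak and strong non-Hermiticity at fixed $N_f$, and section 5 concludes.

## 2 General result: correlation functions with sources at finite $N$

Write $n=N_f$ and $J=\sqrt{(1-\tau^2)/N}\,X$. Let $\langle\cdot\rangle_N$ be the normalized average over complex $N\times N$ matrices with weight
$$\exp\big[-\mathrm{Tr}\,XX^\dagger+\tau\,\mathrm{Re}\,\mathrm{Tr}\,X^2\big],\qquad 0\le\tau<1,\qquad \gamma\equiv(1-\tau^2)^{-1/2}.\tag{2.1}$$
For complex $n\times n$ matrices $W,V,A,B$, the mass matrix and the quark determinant are
$$M=\begin{pmatrix}W&-A\\ B&V\end{pmatrix},\qquad \mathcal D_M(X)=\det\begin{pmatrix}X-W&A\\-B&X^\dagger-V\end{pmatrix}.\tag{2.2}$$
Inside the determinant $X$ means $X\otimes1_n$, $W$ means $1_N\otimes W$, and so on. We call $M$ *physical* if
$$W=-V=i\,\mathrm{diag}(\nu_f),\qquad A=B=\mathrm{diag}(\epsilon_f),\qquad \nu_f,\epsilon_f\in\mathbb R.\tag{2.3}$$
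Then $\mathcal D_M=\prod_f\det[(X-i\nu_f)^\dagger(X-i\nu_f)+\epsilon_f^2]$, which is the product of the weights (1.1) in the new units.

We use two standard facts [4]. First, in the average of a function invariant under unitary conjugation, $X$ may be taken upper triangular. The entries above the diagonal are then independent standard complex Gaussians. The diagonal is independent of them and has density
$$\frac{|\Delta(z)|^2\prod_j\omega(z_j)}{N!\,h_0\cdots h_{N-1}},\qquad \omega(z)=\frac1\pi e^{-|z|^2+\tau\,\mathrm{Re}\,z^2},\qquad h_l=\gamma^{2l+1}\,l!,\tag{2.4}$$
where $\Delta(z)=\prod_{i<j}(z_i-z_j)$. Second, the monic orthogonal polynomials of $\omega$ are the Hermite polynomials $p_l(z)=\kappa^l He_l(z/\kappa)$, with $\kappa=\gamma\sqrt\tau$ and squared norms $h_l$. At $\tau=0$ they are the monomials.

We normalize the partition function as
$$\mathcal Z_N(M)=\frac{\langle\mathcal D_M\rangle_N}{h_N\cdots h_{N+n-1}}.\tag{2.5}$$
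When it is non-zero, $R_N(z_1,\dots,z_k)$ denotes the $k$-point function of the eigenvalues of $X$ in the average $\langle\,\cdot\,\mathcal D_M\rangle_N/\langle\mathcal D_M\rangle_N$.

### 2.1 The master formula

Introduce Grassmann variables $\psi_{if},\chi_{ig}$ with $i\le N$ and $f,g\le n$, so that
$$\mathcal D_M(X)=\int\exp\big[\bar\psi(X-W)\psi+\bar\chi(X^\dagger-V)\chi+\bar\psi A\chi-\bar\chi B\psi\big].\tag{2.6}$$
Take $X=\begin{pmatrix}X'&t\\0&z\end{pmatrix}$ with a standard Gaussian column $t$. It enters the exponent as $\sum_{j<N}(t_j\bar\psi_{jf}\psi_{Nf}+\bar t_j\bar\chi_{Ng}\chi_{jg})$, with flavor indices summed. Averaging over $t$ replaces this by
$$\sum_{j<N}\bar\psi_{jf}\psi_{Nf}\,\bar\chi_{Ng}\chi_{jg}=-\sum_{j<N}(\bar\psi_{jf}\chi_{jg})(\bar\chi_{Ng}\psi_{Nf}).$$
In the exponent belonging to $X'$, this is the shift $A_{fg}\to A_{fg}-\bar\chi_{Ng}\psi_{Nf}$.

Let $\partial$ be the matrix with entries $\partial_{gf}=\partial/\partial A_{fg}$. The shift is produced by $\exp(-\bar\chi_N\partial\,\psi_N)$ acting on $\mathcal D_M(X')$. The integral over the variables with index $N$ is therefore the determinant (2.2) for the $1\times1$ matrix $z$, with $B$ replaced by $B+\partial$. Since $B+\partial=e^{-\mathrm{Tr}AB}\,\partial\,e^{\mathrm{Tr}AB}$, we obtain
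$$e^{\mathrm{Tr}AB}\,\mathbb E_t\,\mathcal D_M(X)=L(z)\big[e^{\mathrm{Tr}AB}\,\mathcal D_M(X')\big],\qquad L(z)=\;:\!\det\begin{pmatrix}z-W&A\\-\partial&\bar z-V\end{pmatrix}\!:\,.\tag{2.7}$$
The colons place all derivatives to the right. The derivatives act at fixed $B,W,V$. Iterating (2.7) gives the average of the quark determinant at fixed spectrum,
$$\mathbb E\big[\mathcal D_M(X)\,\big|\,z_1,\dots,z_N\big]=e^{-\mathrm{Tr}AB}\,L(z_N)\cdots L(z_1)\,e^{\mathrm{Tr}AB}.\tag{2.8}$$

The order of the factors is immaterial. Indeed $\begin{pmatrix}z_1&t\\0&z_2\end{pmatrix}$ and $\begin{pmatrix}z_2&t\\0&z_1\end{pmatrix}$ are unitarily equivalent. Hence $[L(z_1),L(z_2)]$ annihilates $e^{\mathrm{Tr}AB}$ for every $B$, and so it vanishes. For diagonal $W$ and $V$, the operator $L$ agrees up to signs with the generating function of the Gaudin transfer matrices in [13, Theorem 2.1]. Their commutativity is due to Talalaev [15].

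Now place $z_1,\dots,z_k$ in the last $k$ diagonal positions and apply (2.7) to these columns only. The squared Vandermonde determinant in (2.4) splits into $|\Delta(z_1,\dots,z_k)|^2$, the corresponding factor for the remaining block $X'$, and $\prod_{j\le k}|\det(X'-z_j)|^2$. The last product consists of $k$ more pairs of flavors without sources. Let $M\oplus z$ be the mass matrix whose blocks $W,V,A,B$ are enlarged to
$$W\oplus\mathrm{diag}(z_j),\qquad V\oplus\mathrm{diag}(\bar z_j),\qquad A\oplus0,\qquad B\oplus0.$$
The constant $(h_{N-k}\cdots h_{N-1})^{-1}$ left over from (2.4) is absorbed by the normalization (2.5). We have proved the following.

**Result 1.** *For every complex $M$ with $\mathcal Z_N(M)\ne0$ and every $k\le N$,*
$$R_N(z_1,\dots,z_k)=|\Delta(z)|^2\prod_{j=1}^k\omega(z_j)\;\frac{L(z_1)\cdots L(z_k)\big[e^{\mathrm{Tr}AB}\,\mathcal Z_{N-k}(M\oplus z)\big]}{e^{\mathrm{Tr}AB}\,\mathcal Z_N(M)}.\tag{2.9}$$

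At $A=0$ the derivatives drop out, and for physical $M$ we are back in the situation of [3].

### 2.2 Degenerate masses

Let $M$ be physical with all $\nu_f=\nu$, and put $w=i\nu$. The sources $\epsilon_f$ remain arbitrary. The Cauchy–Binet formula gives
$$L(z)=\sum_{m=0}^n|z-w|^{2(n-m)}C_m,\qquad C_m=\sum_{|I|=|I'|=m}\det A_{II'}\,\det\partial_{I'I}.$$

We recall the classical spectral theory of the Capelli operators $C_m$; see [16] and [13, section 2.4]. The polynomials in $A$ are a direct sum of spaces $\mathcal V_\lambda$, one for each Young diagram $\lambda$ with at most $n$ rows. The space $\mathcal V_\lambda$ is spanned by the matrix elements of the representation $\lambda$ of $GL_n$. On it $C_m$ acts as the scalar $c_m(\lambda)$ determined by
$$\sum_{m=0}^n c_m(\lambda)\,(t)_{n-m}=\prod_{i=1}^n(t+\ell_i),\qquad \ell_i=\lambda_i+n-i,\tag{2.10}$$
where $(t)_m=t(t+1)\cdots(t+m-1)$.

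We have $c_0=1$. Also $c_m\ge0$, because $\det\partial_{I'I}$ is the adjoint of $\det A_{II'}$ in the Fock inner product. So the eigenvalue of $L(z)$ on $\mathcal V_\lambda$ is the non-negative function
$$\phi_\lambda(z)=\sum_{m=0}^n c_m(\lambda)\,|z-w|^{2(n-m)}.\tag{2.11}$$
For $n=1$ it is $|z-w|^2+\ell$, with $\ell=0,1,2,\dots$

The exponential in (2.8) has the expansion [17]
$$e^{\mathrm{Tr}AB}=\sum_\lambda\frac{\Delta(\ell)}{\prod_i\ell_i!}\,s_\lambda(AB),$$
and the Schur function $s_\lambda(AB)$ lies in $\mathcal V_\lambda$. Since $L$ preserves the degree in $A$, it may be applied term by term:
$$\mathbb E\big[\mathcal D_M\,\big|\,z_1,\dots,z_N\big]=\sum_\lambda P_0(\lambda)\prod_{j=1}^N\phi_\lambda(z_j),\qquad P_0(\lambda)=e^{-\sum_f\epsilon_f^2}\,\frac{\Delta(\ell)}{\prod_i\ell_i!}\,s_\lambda(\epsilon_1^2,\dots,\epsilon_n^2).\tag{2.12}$$
Every term is non-negative. Multiplied by (2.4), each one is an orthogonal polynomial ensemble.

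Let $\Pi_N$ be the space of polynomials of degree less than $N$, and let $K_{N,\lambda}$ be its reproducing kernel for the weight $\phi_\lambda\omega$. Put $\Phi_{N,\lambda}=\langle\prod_j\phi_\lambda(z_j)\rangle_N$.

**Result 2.** *For physical $M$ with equal $\nu_f$, the spectrum is a mixture of determinantal processes. The diagram $\lambda$ has probability $P_N(\lambda)=P_0(\lambda)\Phi_{N,\lambda}/\langle\mathcal D_M\rangle_N$, and*
$$R_N=\sum_\lambda P_N(\lambda)\,R_{N,\lambda},\qquad R_{N,\lambda}=\prod_{j=1}^k\phi_\lambda(z_j)\,\omega(z_j)\,\det_{i,j\le k}\big[K_{N,\lambda}(z_i,\bar z_j)\big].\tag{2.13}$$

Doubling the sources multiplies $s_\lambda$ by $4^{|\lambda|}$. Therefore
$$\sum_\lambda4^{|\lambda|}P_N(\lambda)\,R_{N,\lambda}=e^{3\sum_f\epsilon_f^2}\,\frac{\mathcal Z_N|_{2\epsilon}}{\mathcal Z_N|_{\epsilon}}\;R_N|_{2\epsilon},\tag{2.14}$$
including the case $k=0$, where $R=1$. This identity will control the tail of the sum at large $N$.

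### 2.3 The partition function as an integral in flavor space

The covariances of (2.1) are
$$\langle X_{ij}X^\dagger_{kl}\rangle=\gamma^2\delta_{il}\delta_{jk},\qquad \langle X_{ij}X_{kl}\rangle=\tau\gamma^2\delta_{il}\delta_{jk}.$$
Put $\Psi=(\psi,\chi)$ and $S_{ab}=\sum_i\bar\Psi_{ia}\Psi_{ib}$. Averaging (2.6) over $X$ produces the factor $\exp[-\frac{\gamma^2}2\sum_{a,b}v_{ab}S_{ab}S_{ba}]$, where $v_{ab}=\tau$ in the two diagonal blocks and $v_{ab}=1$ elsewhere.

This factor is the mean of $\exp[i\gamma\sum Q_{ab}S_{ab}]$ over a Hermitian $2n\times2n$ matrix $Q$ with independent centered Gaussian entries and $\mathbb E|Q_{ab}|^2=v_{ab}$. Hence
$$\langle\mathcal D_M\rangle_N=\mathbb E\,\det(i\gamma Q-M)^N.\tag{2.15}$$
Such representations and their saddle points are well known [9, 18, 19]. We give the estimates below because (2.9) requires convergence of the derivatives in $M$. We shall use
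$$y^Ne^{-y^2/2}\le(N/e)^{N/2}\,e^{-(y-\sqrt N)^2/2}\qquad(y\ge0),\tag{2.16}$$
which follows from $\log x\le x-1$. We also use Stirling's formula in the form
$$h_N\cdots h_{N+n-1}\sim(2\pi)^{n/2}\,(\gamma^2N/e)^{nN}\,(\gamma^2N)^{n^2/2}.\tag{2.17}$$

## 3 Microscopic limit I: weak non-Hermiticity

Let $N\to\infty$ with
$$N(1-\tau^2)\to\alpha^2\in(0,\infty),\qquad n,\ k,\ M,\ z_j\ \text{fixed}.\tag{3.1}$$
The microscopic variables of [3] are $\xi=\alpha z$ and $\mu_f=\alpha\nu_f$.

Relative to the Gaussian unitary ensemble with weight $e^{-\mathrm{Tr}Q^2/2}$, the matrix $Q$ has density
$$\tau^{-n^2}\exp\Big[-\frac{1-\tau}{2\tau}\mathrm{Tr}(Q_{11}^2+Q_{22}^2)\Big],$$
where $Q_{11},Q_{22}$ are the diagonal blocks. This density is bounded uniformly in large $N$. Write $Q=U\,\mathrm{diag}(q_a)\,U^\dagger$ with $q_a=\sigma_a(\sqrt N+x_a)$ and $\sigma_a=\mathrm{sign}\,q_a$. Put $\Sigma=U\,\mathrm{diag}(\sigma_a)\,U^\dagger$.

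We have $|\det(iQ-M/\gamma)|\le\prod_a(|q_a|+\|M\|/\gamma)$ and $\sqrt N/\gamma\to\alpha$. As in (2.16), it follows that
$$|\det(iQ-M/\gamma)|^N\,e^{-\mathrm{Tr}Q^2/2}\le(N/e)^{nN}\,e^{C\|M\|-|x|^2/2}.$$
If $p$ of the signs are positive, the Jacobian $\Delta(q)^2$ is at most $N^{p(2n-p)}$ times a fixed polynomial in $|x|$. So dominated convergence applies, and only $p=n$ contributes to leading order.

For $p=n$ we have $\det(iQ)>0$. At fixed $x$ and $U$, the factors of the integrand behave as
$$|q_a|^Ne^{-q_a^2/2}\sim(N/e)^{N/2}e^{-x_a^2},\qquad \Delta(q)^2\sim(4N)^{n^2}\Delta(x_+)^2\Delta(x_-)^2,$$
$$\det(1+iQ^{-1}M/\gamma)^N\to e^{i\alpha\mathrm{Tr}\,\Sigma M},\qquad \frac{1-\tau}{2\tau}\mathrm{Tr}\,Q_{ii}^2\to\frac{\alpha^2}4\mathrm{Tr}\,\Sigma_{ii}^2.$$
Here $x_\pm$ collect the variables of each sign. There are $\binom{2n}n$ choices of signs, and
$$\int_{\mathbb R^m}\Delta(x)^2e^{-c|x|^2}dx=(2\pi)^{m/2}(2c)^{-m^2/2}\prod_{l=1}^m l!.$$
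Together with (2.17) this gives $\mathcal Z_N(M)\to\mathcal Z_{\rm w}(M)$, where
$$\mathcal Z_{\rm w}(M)=\frac{(2\alpha)^{n^2}}{(2\pi)^{n/2}}\prod_{l=0}^{n-1}\frac{l!}{(l+n)!}\int_{U(2n)}dU\,\exp\Big[i\alpha\,\mathrm{Tr}\,\Sigma M-\frac{\alpha^2}4\mathrm{Tr}(\Sigma_{11}^2+\Sigma_{22}^2)\Big].\tag{3.2}$$
Now $\Sigma=U\,\mathrm{diag}(1_n,-1_n)\,U^\dagger$, and $dU$ is the normalized Haar measure.

We have also shown that $|\mathcal Z_N(M)|\le Ce^{C\|M\|}$. By Vitali's theorem the convergence is locally uniform in $M$, together with all derivatives. We may therefore pass to the limit in (2.9).

**Result 3.** *If $\mathcal Z_{\rm w}(M)\neq0$, then in the limit (3.1) the functions $R_N$ converge locally uniformly to*
$$\rho_{\rm w}(z_1,\dots,z_k)=|\Delta(z)|^2\prod_{j=1}^k\frac{e^{-2(\mathrm{Im}\,z_j)^2}}{\pi}\;\frac{L(z_1)\cdots L(z_k)\big[e^{\mathrm{Tr}AB}\,\mathcal Z_{\rm w}(M\oplus z)\big]}{e^{\mathrm{Tr}AB}\,\mathcal Z_{\rm w}(M)}.\tag{3.3}$$

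The hypothesis holds for every anti-Hermitian $M$, because the integrand of (3.2) is then positive. In particular it holds for every physical $M$.

### 3.1 Kernels and weights for degenerate masses

We return to the setting of section 2.2 and compute the limit of each term in (2.13).

*Reduction to a differential operator.* Put $\nabla=\partial_z+\tau z-\bar w$. For polynomials $p,q$, integration by parts gives
$$\int(\bar z-\bar w)\,p\,\bar q\,\omega\,d^2z=\int(\nabla p)\,\bar q\,\omega\,d^2z.$$
Let $\Theta=\nabla\circ(z-w)$. From $[\nabla,z-w]=1$ we get $\nabla^m(z-w)^m=(\Theta)_m$. By (2.10),
$$\int\phi_\lambda\,p\,\bar q\,\omega\,d^2z=\int(T_\lambda p)\,\bar q\,\omega\,d^2z,\qquad T_\lambda=\prod_{i=1}^n(\Theta+\ell_i).\tag{3.4}$$
The operator $T_\lambda$ raises the degree by $2n$ and multiplies the leading coefficient by $\tau^n$.

With $\eta(z)=e^{\tau z^2/2-\bar wz}$ we have $\eta(\Theta+\ell)\eta^{-1}=(z-w)\partial_z+\ell+1$. This has two consequences. First, $\Theta+\ell$ is a bijection of the entire functions, with inverse
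$$q\mapsto\eta(z)^{-1}\int_0^1v^\ell\,(\eta q)\big(w+v(z-w)\big)\,dv.\tag{3.5}$$
Second, for $\tau>0$ the $2n$ functionals
$$\Lambda_{i,\pm}(q)=\frac1{\ell_i!}\int_0^\infty t^{\ell_i}\,(\eta q)(w\pm it)\,dt\tag{3.6}$$
annihilate $T_\lambda p$ for every entire $p$ of exponential type. Indeed the integrand is then a total derivative, and $\eta$ has Gaussian decay on both rays. We write $\beta$ for the label $(i,\pm)$.

*The limiting boundary value problem.* Put
$$e_u(z)=e^{iuz-u^2/4},\qquad \mathcal H=-\partial_u^2+\Big(\frac u2+\nu\Big)^2+\frac12.$$
At $\tau=1$, both $\Theta e_u$ and $\mathcal He_u$ equal $(1+z^2+iuz+\nu u+\nu^2)\,e_u$. This leads us to the operator
$$\mathcal T_\lambda=\prod_{i=1}^n(\mathcal H+\ell_i)\quad\text{on }[-\alpha,\alpha],\qquad F^{(s)}(\pm\alpha)=0\quad(0\le s<n).\tag{3.7}$$

We have $\mathcal H=\mathsf d\mathsf d^\dagger$ with $\mathsf d=\partial_u+u/2+\nu$ and $[\mathsf d,\mathsf d^\dagger]=1$. For $F$ obeying the boundary conditions, (2.10) therefore gives
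$$\int_{-\alpha}^\alpha\bar F\,\mathcal T_\lambda F\,du=\sum_mc_m(\lambda)\,\|(\mathsf d^\dagger)^{n-m}F\|^2.$$
If this vanishes, then $(\mathsf d^\dagger)^nF=0$ with zero initial data, so $F=0$. Thus (3.7) has no zero mode, and it has a Green's function $G_\lambda(u,v)$.

Consider the parabolic cylinder function
$$y_\ell(v)=D_{-\ell-1}(v)=\frac{e^{-v^2/4}}{\ell!}\int_0^\infty t^\ell e^{-t^2/2-vt}\,dt.$$
The two functions $f_{i,\pm}(u)=y_{\ell_i}(\pm(u+2\nu))$ solve $(\mathcal H+\ell_i)f=0$, and their Wronskian is $\sqrt{2\pi}/\ell_i!$. In the Wronskian of all $2n$ functions we may replace $\partial_u^{2s}$ and $\partial_u^{2s+1}$ by $(-\mathcal H)^s$ and $\partial_u(-\mathcal H)^s$. This gives
$$|\mathrm{Wr}(f_\beta)|=\Delta(\ell)^2\prod_i\frac{\sqrt{2\pi}}{\ell_i!}\ne0.\tag{3.8}$$
So the $f_\beta$ are a basis of solutions of $\mathcal T_\lambda f=0$. Since there is no zero mode, the $2n\times2n$ matrix
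$$Y_\lambda=\big[f_\beta^{(s)}(\pm\alpha)\big]_{\beta,\,(s,\pm)},\qquad 0\le s<n,\tag{3.9}$$
is invertible. Finally, substitution in (3.6) at $\tau=1$ gives
$$\Lambda_\beta(e_u)=e^{-\nu^2/2}f_\beta(u).\tag{3.10}$$

*Convergence of the kernel.* Let $K_N$ be the reproducing kernel of $\Pi_N$ for the weight $\omega$. The case $n=0$, $k=1$ of (2.9) shows that $K_N(z,\bar z')=\mathcal Z_{N-1}(\mathrm{diag}(z,\bar z'))$. Hence $|K_N|\le Ce^{C(|z|+|z'|)}$, and (3.2) yields the limit of [4],
$$K_N(z,\bar z')\to K(z,\bar z')=\int_{-\alpha}^\alpha\frac{du}{\sqrt{2\pi}}\,e_u(z)\,\overline{e_u(z')}.$$

By (3.4), the polynomial $T_\lambda K_{N,\lambda}(\cdot,\bar z')-K_N(\cdot,\bar z')$ is orthogonal to $\Pi_N$. It therefore lies in
$$E_N=\mathrm{span}(p_N,\dots,p_{N+2n-1}).$$
By the three-term recurrence, the $2n$ polynomials $z^sp_{N+n-1}$ and $z^sp_{N+n}$ with $s<n$ lie in $E_N$. They form a basis, because consecutive Hermite polynomials are coprime.

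Normalize the even one of $p_{N+n-1},p_{N+n}$ by its value at $0$, and the odd one by its derivative at $0$. Since $N/\kappa^2\to\alpha^2$, their power series converge termwise to $\cos\alpha z$ and $\alpha^{-1}\sin\alpha z$, and are majorized by $Ce^{C|z|}$. Taking fixed linear combinations, we get a basis $b_{N,s,\pm}$ of $E_N$ that is independent of $\lambda$ and satisfies
$$b_{N,s,\pm}\to b_{s,\pm}\equiv\partial_u^se_u\big|_{u=\pm\alpha},\qquad |b_{N,s,\pm}(z)|\le Ce^{C|z|}.$$

Write
$$T_\lambda K_{N,\lambda}(\cdot,\bar z')=K_N(\cdot,\bar z')+\sum_{s,\pm}a_{N,s,\pm}\,b_{N,s,\pm}.$$
Applying the $\Lambda_\beta$ gives a linear system for the $a_{N,s,\pm}$. Its coefficients converge by dominated convergence. By (3.10) the limiting matrix is $e^{-\nu^2/2}Y_\lambda$, which is invertible. Hence the $a_{N,s,\pm}$ converge.

By (3.5), $K_{N,\lambda}$ then converges locally uniformly in $z$ and $z'$. As a function of $z$, its limit is the unique entire function $p$ such that
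$$T_\lambda p-K(\cdot,\bar z')\in\mathrm{span}(b_{s,\pm}),\qquad \Lambda_\beta(T_\lambda p)=0\ \text{ for all }\beta,\tag{3.11}$$
where now $\tau=1$.

To identify $p$, let $F$ solve $\mathcal T_\lambda F=\overline{e_u(z')}/\sqrt{2\pi}$ with the boundary conditions (3.7), and set $p=\int_{-\alpha}^\alpha e_uF(u)\,du$. Then $T_\lambda p=\int(\mathcal T_\lambda e_u)F\,du$. Integration by parts gives $K(\cdot,\bar z')$ plus boundary terms proportional to $\partial_u^se_u\,F^{(s')}$ with $s+s'<2n$. These vanish unless $s'\ge n$, and then $s<n$. So the first condition in (3.11) holds. The second holds because $p$ is of exponential type. The limit is therefore
$$K_\lambda^{\rm w}(z,\bar z')=\frac1{\sqrt{2\pi}}\int_{-\alpha}^\alpha\!\int_{-\alpha}^\alpha e^{iuz-u^2/4}\,G_\lambda(u,v)\,e^{-iv\bar z'-v^2/4}\,du\,dv.\tag{3.12}$$

*Convergence of the weights.* For $q_1,\dots,q_{2n}\in\Pi_{N+2n}$, consider the determinant of $(T_\lambda p_0,\dots,T_\lambda p_{N-1},q_1,\dots,q_{2n})$ in the basis $p_l$. Both it and $\det[\Lambda_\beta(q_m)]$ are alternating forms on the $2n$-dimensional quotient $\Pi_{N+2n}/T_\lambda\Pi_N$. They are therefore proportional.

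On $p_N,\dots,p_{N+2n-1}$ the first form equals $\Phi_{N,\lambda}$, by (3.4) and Andréief's identity. On $1,z,\dots,z^{2n-1}$ it equals $\tau^{nN}$, by triangularity. Hence
$$\Phi_{N,\lambda}\,\det\big[\Lambda_\beta(z^m)\big]=\tau^{nN}\det\big[\Lambda_\beta(p_{N+m})\big],\qquad 0\le m<2n.$$
By (3.10), the determinant on the left tends to the Wronskian (3.8), up to a non-zero factor independent of $\lambda$. On the right we change to the basis $b_{N,s,\pm}$, which again costs a factor independent of $\lambda$. Thus $\Phi_{N,\lambda}/\Phi_{N,\emptyset}$ tends to the corresponding ratio of the numbers
$$|\det Y_\lambda|\,\frac{\prod_i\ell_i!}{\Delta(\ell)^2}.$$

By Result 3 the right side of (2.14) is locally bounded, uniformly in $N$. So the diagrams with more than $d$ boxes contribute $O(4^{-d})$, both to the total probability and to $R_N$. We may therefore take the limit in (2.13) term by term.

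**Result 4.** *For physical $M$ with equal $\nu_f$, in the limit (3.1) the law $P_N$ converges to the probability law*
$$P_{\rm w}(\lambda)\ \propto\ s_\lambda(\epsilon_1^2,\dots,\epsilon_n^2)\,\frac{|\det Y_\lambda|}{\Delta(\ell)}.\tag{3.13}$$
*With the kernels (3.12), the limiting correlation functions are*
$$\rho_{\rm w}(z_1,\dots,z_k)=\sum_\lambda P_{\rm w}(\lambda)\prod_{j=1}^k\frac{\phi_\lambda(z_j)\,e^{-2(\mathrm{Im}\,z_j)^2}}{\pi}\,\det_{i,j\le k}\big[K^{\rm w}_\lambda(z_i,\bar z_j)\big].\tag{3.14}$$

For $n=1$, $G_\ell$ is the Dirichlet resolvent of a harmonic oscillator on $[-\alpha,\alpha]$, and
$$P_{\rm w}(\ell)\propto\epsilon^{2\ell}\big[y_\ell(2\nu-\alpha)\,y_\ell(-2\nu-\alpha)-y_\ell(\alpha+2\nu)\,y_\ell(\alpha-2\nu)\big].$$
Without sources only the empty diagram remains, and the density vanishes at $z=w$, as in [3]. If all sources are non-zero the density is positive there, because $\phi_\lambda(w)=\prod_i\ell_i>0$ for diagrams with $n$ rows.

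### 3.2 The Hermitian limit

Let $\alpha\to0$ in (3.3), keeping $\xi_j=\alpha z_j$ and an anti-Hermitian $\mathcal M=\alpha M$ fixed. In these variables, each derivative in $\alpha^{2n}e^{-\mathrm{Tr}AB}L\,e^{\mathrm{Tr}AB}$ carries a factor $\alpha^2$ and drops out. Moreover
$$\frac1{\pi\alpha}e^{-2(\mathrm{Im}\,\xi)^2/\alpha^2}\to\frac{\delta(\mathrm{Im}\,\xi)}{\sqrt{2\pi}},$$
and the remaining powers of $\alpha$ cancel. Against continuous test functions of compact support we obtain
$$\alpha^{-2k}\rho_{\rm w}\to\text{const}\cdot\Delta(\xi)^2\prod_{j=1}^k\delta(\mathrm{Im}\,\xi_j)\det(\xi_j-\mathcal M)\;\frac{\int dU\,e^{i\mathrm{Tr}\,\Sigma(\mathcal M\oplus\xi)}}{\int dU\,e^{i\mathrm{Tr}\,\Sigma\mathcal M}}.\tag{3.15}$$
The constant depends only on $n$ and $k$.

This is the expression of the Hermitian correlations through finite-volume partition functions [20]. It depends only on the eigenvalues of $\mathcal M$, which in the physical case are $\pm i\alpha\sqrt{\nu_f^2+\epsilon_f^2}$. The direction of the mass in flavor space thus becomes invisible, as it must.

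## 4 Microscopic limit II: strong non-Hermiticity

Now let $N\to\infty$ with
$$\tau\in[0,1),\ n,\ k,\ W,\ V,\ z_j\ \text{fixed},\qquad A=\frac{\gamma\hat A}{\sqrt N},\qquad B=\frac{\gamma\hat B}{\sqrt N},\tag{4.1}$$
and $\hat A,\hat B$ fixed. In the notation of (1.1) the rescaled source is $\hat\epsilon_f=Nj_f$.

In (2.15) write $iQ-M/\gamma=\Xi_0+\Xi_1$, where
$$\Xi_0=\begin{pmatrix}0&\Omega\\-\Omega^\dagger&0\end{pmatrix},\qquad \Xi_1=\frac1\gamma\begin{pmatrix}i\kappa H_1-W&A\\-B&i\kappa H_2-V\end{pmatrix}.$$
Here $\Omega$ is complex and $H_1,H_2$ are Hermitian. Their weight is $e^{-\|\Omega\|^2-\|H\|^2/2}$, with Hilbert–Schmidt norms and $\|H\|^2=\|H_1\|^2+\|H_2\|^2$. Let $\sqrt N+x_i$ be the singular values of $\Omega$. Its unitary polar factor $U$ is Haar distributed and independent of them.

We first find a dominating function. Let $\theta_a$ be the singular values of $\Xi_0+\Xi_1$. Singular values are 1-Lipschitz in the Hilbert–Schmidt norm, so for any $0<\delta\le1$,
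$$\sum_a(\theta_a-\sqrt N)^2\ge\delta\,\big(|x|^2-\|\Xi_1\|^2\big).$$
Locally uniformly in $W,V,\hat A,\hat B$ we also have
$$\|\Xi_0+\Xi_1\|^2=2\|\Omega\|^2+\|\Xi_1\|^2+O(1+|x|),\qquad \|\Xi_1\|^2=\tau\|H\|^2+O(1+\|H\|).$$
Applying (2.16) to the $\theta_a$ bounds $|\det(\Xi_0+\Xi_1)|^N$ times the weight by
$$(N/e)^{nN}\exp\Big[-\frac\delta2|x|^2-\frac{1-(1+\delta)\tau}2\|H\|^2+O(1+|x|+\|H\|)\Big].$$
This is integrable if we choose $(1+\delta)\tau<1$. The Jacobian of the singular values is $N^{n^2/2}$ times a convergent, polynomially bounded function of $x$. So dominated convergence applies.

At fixed $x$, $H$ and angular variables, expanding the logarithm to second order gives
$$\det(1+\Xi_0^{-1}\Xi_1)^N\to\exp\mathrm{Tr}\big[\hat AU^\dagger+\hat BU+\gamma^{-2}(i\kappa H_1-W)\,U(i\kappa H_2-V)U^\dagger\big].$$
The integral over $H$ factorizes into $n^2$ copies of the scalar identity
$$\mathbb E\,\exp\big[\gamma^{-2}(i\kappa g_1-a)(i\kappa g_2-b)\big]=\gamma\,e^{ab-\tau(a^2+b^2)/2},$$
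where $g_1,g_2$ are independent standard real Gaussians. The remaining normalization is $\mathbb E|\det\Omega|^{2N}=\prod_{l<n}(N+l)!/l!$. Therefore
$$\mathcal Z_N(M)\to e^{-\frac\tau2\mathrm{Tr}(W^2+V^2)}\,\mathcal Z_{\rm s}(M),\qquad \mathcal Z_{\rm s}(M)=\prod_{l=0}^{n-1}\frac1{l!}\int_{U(n)}dU\,e^{\mathrm{Tr}(WUVU^\dagger+\hat AU^\dagger+\hat BU)}.\tag{4.2}$$
As before, the convergence is locally uniform with all derivatives.

The operator $L$ is unchanged when $A$ is rescaled, while $\mathrm{Tr}AB\to0$. In (2.9) the factors that depend on $\tau$ cancel.

**Result 5.** *If $\mathcal Z_{\rm s}(M)\ne0$, then in the limit (4.1) the functions $R_N$ converge locally uniformly to*
$$\rho_{\rm s}(z_1,\dots,z_k)=|\Delta(z)|^2\prod_{j=1}^k\frac{e^{-|z_j|^2}}\pi\;\frac{L(z_1)\cdots L(z_k)\,\mathcal Z_{\rm s}(M\oplus z)}{\mathcal Z_{\rm s}(M)},\tag{4.3}$$
*where $L$ is written with $\hat A$ in place of $A$.*

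For physical $M$ the integrand of (4.2) is positive, so the hypothesis holds.

The limit (4.3) does not depend on $\tau$. It is also invariant under shifting $W$ and all $z_j$ by a constant, and $V$ by its conjugate. For degenerate masses we may therefore evaluate it at $\tau=0$ and $w=0$. There the monomials are orthogonal, and (2.10) gives
$$\int|z|^{2m}\phi_\lambda\,\omega\,d^2z=m!\prod_i(m+1+\ell_i),\qquad \Phi_{N,\lambda}=\prod_i\frac{(N+\ell_i)!}{\ell_i!}.$$
The ratio $\Phi_{N,\lambda}/\Phi_{N,\emptyset}$ grows like $N^{|\lambda|}$, which compensates the scaling of the sources. Equation (2.14) again allows us to take the limit term by term.

**Result 6.** *For physical $M$ with equal $\nu_f$, and with $\zeta_j=z_j-w$,*
$$\rho_{\rm s}(z_1,\dots,z_k)=\sum_\lambda P_{\rm s}(\lambda)\prod_{j=1}^k\frac{\phi_\lambda(z_j)\,e^{-|\zeta_j|^2}}{\pi}\,\det_{i,j\le k}\Big[\sum_{m=0}^\infty\frac{(\zeta_i\bar\zeta_j)^m}{m!\prod_{f}(m+1+\ell_f)}\Big],\tag{4.4}$$
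*where $P_{\rm s}$ is the probability law*
$$P_{\rm s}(\lambda)\ \propto\ s_\lambda(\hat\epsilon_1^2,\dots,\hat\epsilon_n^2)\,\frac{\Delta(\ell)}{\prod_i(\ell_i!)^2}.\tag{4.5}$$

As an example take $n=1$ and $w=0$. Then $P_{\rm s}(\ell)=\hat\epsilon^{2\ell}/\big((\ell!)^2I_0(2\hat\epsilon)\big)$, where $I_m$ denotes the modified Bessel function. The series in (4.4) equals $\int_0^1v^\ell e^{vz_i\bar z_j}dv$, and summing over $\ell$ gives
$$\rho_{\rm s}(z)=\frac1{\pi I_0(2\hat\epsilon)}\int_0^1e^{-(1-v)|z|^2}\Big[|z|^2I_0(2\hat\epsilon\sqrt v)+\hat\epsilon\sqrt v\,I_1(2\hat\epsilon\sqrt v)\Big]dv.\tag{4.6}$$
At $\hat\epsilon=0$ this is the density $(1-e^{-|z|^2})/\pi$ of [3]. At the origin,
$$\rho_{\rm s}(0)=\frac{I_2(2\hat\epsilon)}{\pi I_0(2\hat\epsilon)},\tag{4.7}$$
which tends to the quenched value $1/\pi$ for large source.

The source also changes the behavior at large distance. Put $x=|z|^2\ge1$. By Taylor's formula, the density $\rho_\ell$ in sector $\ell$ satisfies, uniformly in $\ell$,
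$$\pi\rho_\ell(z)=(x+\ell)\int_0^1(1-v)^\ell e^{-vx}\,dv=1-\frac\ell{x^2}+O\Big(\frac{(1+\ell)^4}{x^3}\Big).$$
At the pair of points $z$ and $-z$, the off-diagonal term of sector $\ell$ in (4.4) is at most $(x+\ell)^2e^{-2x}$. Up to an exponentially small error, the connected two-point function there is thus the variance of $\rho_\ell(z)$ under $P_{\rm s}$. The first two moments of $\ell$ are $\hat\epsilon I_1(2\hat\epsilon)/I_0(2\hat\epsilon)$ and $\hat\epsilon^2$. Hence
$$\rho_{\rm s}(z)=\frac1\pi-\frac{\hat\epsilon\,I_1(2\hat\epsilon)}{\pi I_0(2\hat\epsilon)}\,\frac1{|z|^4}+O(|z|^{-6}),\tag{4.8}$$
$$\rho_{\rm s}(z,-z)-\rho_{\rm s}(z)\rho_{\rm s}(-z)=\frac{\hat\epsilon^2}{\pi^2|z|^8}\Big(1-\frac{I_1(2\hat\epsilon)^2}{I_0(2\hat\epsilon)^2}\Big)+O(|z|^{-10}).\tag{4.9}$$

For $\hat\epsilon\ne0$ the Gaussian decay found in [3] is therefore replaced by power laws. Moreover (4.9) is positive for large $|z|$. A determinantal process with a Hermitian kernel has a non-positive connected two-point function, so no such single kernel can replace the mixture in this case.

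## 5 Conclusions

The master formula of [3] extends to arbitrary mass matrices once the factor that each eigenvalue contributes to the quark determinant is replaced by the operator $L(z)$. This determines all complex eigenvalue correlations at finite $N$ and, for fixed $N_f$, in both microscopic limits, wherever the partition function is non-zero. For degenerate masses the sources select a random Young diagram, and the spectrum is determinantal once the diagram is given.

Three questions remain open. For distinct masses we have the group integrals (3.3) and (4.3), but no explicit kernels. These should be attached to the Bethe vectors of the Gaudin model. Second, our proofs use the Gaussian distribution of the triangular part, so universality for other weights is not established here. Finally, the chiral model [7] needs its own version of $L(z)$, which would allow a comparison with four-dimensional simulations at non-zero pion source.
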